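# The Cost of an Unknown Covariance Kernel When Surrogate Resilience Is Estimated from Narrow Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The resilience probability is the chance that a treatment harms the primary outcome in a new study that measures only a surrogate marker. Hsiao and Parast (2026) estimate it from $K$ completed studies at the parametric rate, using a Gaussian process with a radial basis function (RBF) kernel. We determine how much of this precision survives when the kernel is unspecified and each completed study covers only part of the surrogate range of the new study. We keep the Gaussian model, take the surrogate densities as known on a bounded interval, and assume a nonzero mean effect and nondegenerate variances.

For studies confined to a fixed chain of overlapping windows, we find the shortest expected length of a confidence interval that is valid for all bounded kernels and noise variance functions. Up to constants, and at every true kernel, it is $K^{-1/2}$ plus a product of two kriging errors at noise level $1/(n\sqrt K)$, where $n$ is the number of patients per arm. For windows of width $d$ sliding across a range of length $T>d$, a true RBF kernel and fixed $n$, the shortest length is
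$$K^{-1/2}\exp\left[\{\operatorname{arccosh}(T/d)+o(1)\}\frac{\log K}{\log\log K}\right].$$
This lower bound holds even if the kernel is known to be stationary, with a spectral density arbitrarily close in ratio to that of the RBF kernel.

**Keywords:** confidence interval, covariance completion, lower bound, meta-analysis, surrogate paradox

## 1 Introduction

Trials often measure a surrogate marker because the outcome that matters to patients is too slow or too expensive to observe. The danger is the surrogate paradox, in which a treatment improves the marker and worsens the outcome (Chen et al., 2007; VanderWeele, 2013). A trial that measures only the marker cannot reveal the paradox, so its risk must be judged from earlier trials.

Elliott et al. (2015) quantified this risk with normal trial-level random effects. Hsiao et al. (2025) treated the curve linking the marker to the outcome as random, and called the resulting probability of harm the resilience probability. Hsiao and Parast (2026) estimate the law of this curve from $K$ completed studies. Their curves are Gaussian, with a mean in a fixed basis and an RBF kernel. In their Theorem 1, the completed studies contribute an error of order $K^{-1/2}$.

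That theorem does not require any completed study to span the surrogate range of the new study. Yet completed studies may be single sites, or trials with restrictive entry criteria, while the new study enrolls broadly. Pooling narrow studies recovers the mean curve over the whole range. However, the resilience probability also depends on whether a study with poor outcomes at low marker values tends to have poor outcomes at high values, and no narrow study observes both. The RBF formula supplies this missing covariance by assumption. *If we decline to assume the form of the kernel, how precisely can narrow studies determine the resilience probability?*

In this paper, we answer this question with matching lower and upper bounds, for Gaussian curves and known surrogate densities on a bounded interval. Theorems 1 and 2 treat a fixed chain of windows. They give the optimal interval length up to constants, at every bounded kernel and for all $K$ and $n$, provided that the mean effect and the variances stay away from zero. Theorem 3 treats sliding windows and a true RBF kernel. There, with fixed $n$, positive semidefiniteness alone gives the rate $K^{-1/2+o(1)}$. The rate $K^{-1/2}$ is impossible, and we find the exact constant in the exponent of the loss.

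The closest previous work concerns functional fragments. Descary and Panaretos (2019), Delaigle et al. (2021) and Lin et al. (2021) recover a covariance from a band around its diagonal under identifying conditions such as analyticity. Waghmare and Panaretos (2022, 2023), building on Dym and Gohberg (1981), describe all positive semidefinite completions from overlapping windows. They characterize uniqueness through Schur complements and give rates for estimating a canonical completion. Our Theorems 1 and 2 are a sharp finite-sample counterpart of their uniqueness criterion, and they need no identifying condition. For the RBF kernel, Qaqish et al. (2026) obtain sharp rates within the parametric family. To our knowledge, optimal lengths for intervals valid over all kernels have not been determined before.

## 2 Methods

### 2.1 Notation and Meta-Analytic Setting

Surrogate values lie in $\mathcal S=[0,T]$. For patient $i\le n$ in arm $g\in\{0,1\}$ of study $k\le K$, we observe $S_{igk}$ and
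$$Y_{igk}=F_{kg}(S_{igk})+v_g(S_{igk})e_{igk},\qquad F_{kg}\sim GP(m_g,C_g),\quad S_{igk}\sim\pi_{kg},\quad e_{igk}\sim N(0,1). \tag{1}$$
A *kernel* is the covariance function of a measurable Gaussian process on $\mathcal S$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal S)$, and set $C[f]=\iint C(s,t)f(s)f(t)\,ds\,dt$. The symmetrized product is $(f\odot f')(s,t)=\{f(s)f'(t)+f'(s)f(t)\}/2$, and $f^{\otimes2}=f\odot f$. Primes never denote derivatives. The relation $C\preceq C'$ means that $C'-C$ is positive semidefinite.

Study $K+1$ has surrogate densities $q_0,q_1$ and new curves drawn from the same laws. Its treatment effect is $\Delta_{K+1}=\langle F_{K+1,1},q_1\rangle-\langle F_{K+1,0},q_0\rangle$. The resilience probability is therefore
$$p_0=P(\Delta_{K+1}<0)=\Phi(-\delta/\sqrt V),\qquad \delta=\langle m_1,q_1\rangle-\langle m_0,q_0\rangle,\quad V=C_0[q_0]+C_1[q_1].$$

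Fix $M<\infty$, $c_0>0$ and $\alpha\in(0,1/2)$. Let $\Theta$ contain every measurable $\vartheta=(m_g,C_g,v_g)_{g=0,1}$ such that $V>0$ and $m_g(s)^2$, $C_g(s,s)$ and $v_g(s)^2$ are at most $M$. We call $\vartheta\in\Theta$ *regular* if
$$C_g(s,s)\le M/2,\qquad v_g^2\ge c_0,\qquad V\ge c_0,\qquad|\delta|\ge c_0 .$$
Regularity involves no smoothness. The condition on $\delta$ excludes the case in which $p_0=1/2$ for every kernel.

A confidence interval $I$ is *honest* if $P_{\vartheta'}\{p_0(\vartheta')\in I\}\ge1-\alpha$ for all $\vartheta'\in\Theta$. Following the local benchmark of Cai et al. (2013), we study
$$\mathcal L(\vartheta)=\inf\{E_\vartheta|I| : I\text{ is honest}\}.$$
A lower bound on $\mathcal L(\vartheta)$ applies even to intervals designed to be short at $\vartheta$. Throughout,
$$\varepsilon=1/(n\sqrt K).$$

### 2.2 Proposed Method

#### 2.2.1 Windows and Prediction Errors

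A *chain* consists of $B\ge2$ windows $J_j=[a_j,b_j]$ with $0=a_1<\dots<a_B$, $b_1<\dots<b_B=T$ and $a_{j+1}<b_j$. For $j<B$, the overlap $O_j=[a_{j+1},b_j]$ separates the left part $L_j=[0,a_{j+1})$ from the right part $R_j=(b_j,T]$. Let $\mathcal H_j$ be the space of square-integrable functions that vanish outside $J_j$.

For a kernel $C$ and a density $q$, define
$$\begin{aligned}\lambda_j^2&=\min\{C[\ell]+\varepsilon\|\ell\|^2:\ \ell=q\text{ on }L_j,\ \ell=0\text{ on }R_j\},\\ \rho_j^2&=\min\{C[r]+\varepsilon\|r\|^2:\ r=0\text{ on }L_j,\ r=q\text{ on }R_j\}.\end{aligned}\tag{2}$$
The minimizers exist by the projection theorem. Apart from the term $\varepsilon\|q1_{L_j}\|^2$, the quantity $\lambda_j^2$ is a kriging variance. It is the error in predicting $\int_{L_j}Fq$ when $F$ is observed on $O_j$ in white noise of intensity $\varepsilon$. Computing (2) in each arm, we set
$$\omega(C_0,C_1)=\max_{g}\ \max_{1\le j\le l<B}\lambda_{gj}\,\rho_{gl}.$$

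#### 2.2.2 Decomposition and Estimation

Fix an arm and drop the subscript $g$. Choose a working kernel $\widetilde C$ with $\widetilde C(s,s)\le M$, and write $\|f\|_x^2=\widetilde C[f]+x\|f\|^2$ for $x>0$. Let $\ell_j,r_j$ be the minimizers in (2) for $\widetilde C$, with $\ell_0=r_B=0$. Put
$$\xi_j=\ell_j-\ell_{j-1}\in\mathcal H_j,\qquad\zeta_l=r_l-r_{l+1}\in\mathcal H_{l+1},\qquad W=q^{\otimes2}-2\sum_{j\le l<B}\xi_j\odot\zeta_l .$$

The subtraction cancels every pair of surrogate values that share no window. Specifically, Appendix B constructs at most $4B^2$ functions $f_\mu$, each in some $\mathcal H_j$, and signs $\iota_\mu$ such that
$$W=\sum_\mu\iota_\mu f_\mu^{\otimes2},\qquad\sum_\mu\|f_\mu\|_{1/n}^2\le c\Big(1+\sum_{j\le l}\|\xi_j\|_{1/n}\|\zeta_l\|_{1/n}\Big).\tag{3}$$
For every kernel $C$, the Cauchy–Schwarz inequality then gives
$$\Big|C[q]-\sum_\mu\iota_\mu C[f_\mu]\Big|\le2\sum_{j\le l}\big(C[\xi_j]\,C[\zeta_l]\big)^{1/2}.\tag{4}$$
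Apart from $C[q]$, each quadratic form in (4) involves a single window. We can therefore estimate both the approximation and a bound on its bias.

Say that study $k$ *covers* $J_j$ if $\pi_k\ge c_0$ on $J_j$. For $f\in\mathcal H_j$, arrange the covering studies in disjoint pairs $(k,k')$, and for each pair compute
$$X_i=\frac1{\sqrt2}\left\{\frac{f(S_{ik})Y_{ik}}{\pi_k(S_{ik})}-\frac{f(S_{ik'})Y_{ik'}}{\pi_{k'}(S_{ik'})}\right\},\qquad U=\frac1{n(n-1)}\sum_{i\ne i'}X_iX_{i'} .$$
Let $\widehat C[f]$ be the average of $U$ over the pairs. Differencing removes the mean curve, so no model for it is needed.

To estimate $\langle m,q\rangle$, partition $\mathcal S$ into intervals $Q_j\subset J_j$. Average $1_{Q_j}(S)q(S)Y/\pi_k(S)$ over the patients in studies covering $J_j$, and sum over $j$. The difference between the arms is $\widehat\delta$.

#### 2.2.3 Interval for the Resilience Probability

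With a constant $z$ specified in Appendix B, let $\overline C[f]=2\max(\widehat C[f],0)+2z\varepsilon\|f\|^2$. In each arm, put
$$\widehat V_g=\sum_\mu\iota_\mu\widehat C[f_\mu],\qquad H_g=z\sum_\mu\big(K^{-1/2}\overline C[f_\mu]+\varepsilon\|f_\mu\|^2\big)+2\sum_{j\le l}\big(\overline C[\xi_j]\,\overline C[\zeta_l]\big)^{1/2}.$$
The proposed interval is
$$\widehat I=\big\{\Phi(-x/\sqrt y):\ |x-\widehat\delta|\le zK^{-1/2},\ |y-\widehat V_0-\widehat V_1|\le H_0+H_1,\ y>0\big\}.$$
If $K<4z^2$, we take $\widehat I=[0,1]$ instead.

## 3 Properties and Inference

### 3.1 Optimal Length at an Arbitrary Kernel

We first bound the length of every honest interval from below, and then show that $\widehat I$ attains the bound. We use the following assumptions.

**Assumption 1 (Gaussian Model).** Model (1) holds with $n\ge2$, and all curves, surrogates and errors are independent. The densities $\pi_{kg}$ and $q_g$ are known, and each $q_g$ is bounded and positive on $\mathcal S$.

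**Assumption 2 (Narrow Studies).** Each $\pi_{kg}$ is at most $M$ and vanishes outside some window of the chain.

**Assumption 3 (Coverage).** In each arm, every window is covered by at least $\max(2,c_0K)$ studies.

In Theorems 1 and 2, the positive constants $c$ depend only on $\alpha$, $M$, $c_0$, the chain and $q_0,q_1$. They do not depend on $K$, $n$ or the kernels.

**Theorem 1 (Lower Bound).** *Under Assumptions 1 and 2, every regular $\vartheta$ satisfies*
$$\mathcal L(\vartheta)\ge c\{K^{-1/2}+\omega(C_0,C_1)\}.$$

**Theorem 2 (Attainment).** *Under Assumptions 1 and 3, $\widehat I$ is honest for every choice of working kernels. Suppose that $\vartheta$ is regular and that, for some $\tau\ge1$, we have $C_g[f]\le\tau(\widetilde C_g[f]+\varepsilon\|f\|^2)$ for all $f$ and $g$. Then*
$$E_\vartheta|\widehat I|\le c\,\tau\{K^{-1/2}+\omega(\widetilde C_0,\widetilde C_1)\}.$$
*In particular, under Assumptions 1–3 and uniformly over regular $\vartheta$,*
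$$\mathcal L(\vartheta)\asymp K^{-1/2}+\omega(C_0,C_1).\tag{5}$$

The proofs are in Appendices A and B. For the lower bound, we add to the kernel a term of rank two that is too small to detect. This creates two random components, one on each side of the overlaps, whose correlation can be reversed without changing the law of the data. Recoupling residuals in this way is the idea behind Theorem 6.1 of Waghmare and Panaretos (2022). The new steps are the least favorable perturbation and an interval that matches it.

The second term in (5) depends on the sample sizes only through $n\sqrt K$. For that term, doubling the size of each study is worth as much as quadrupling the number of studies.

The working kernel need not be exact. If $|\widetilde C_g[f]-C_g[f]|\le t\varepsilon\|f\|^2$ for all $f$, we may take $\tau=1+t$, and $\omega(\widetilde C_0,\widetilde C_1)\le(1+t)\omega(C_0,C_1)$. The length bound then grows by a factor of at most $(1+t)^2$.

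### 3.2 Optimal Length at the RBF Kernel

We now take the true kernels to be $C_g(s,t)=\sigma_g^2\exp\{-(s-t)^2/(2\theta_g^2)\}$ with $\sigma_g,\theta_g>0$. We also let the study windows slide across the range.

**Assumption 4 (Sliding Windows).** For some $d\in(0,T)$, each $\pi_{kg}$ is supported in an interval of length $d$. For each $d'<d$ there is $c'>0$ with the following property. For all large $K$, each arm $g$ and each interval in $\mathcal S$ of length $d'$, at least $c'K$ studies have $\pi_{kg}\ge c'$ on that interval.

For example, $\pi_{kg}$ may be uniform on $[kT/K-d/2,\,kT/K+d/2]\cap\mathcal S$. Let
$$\kappa=\operatorname{arccosh}(T/d),\qquad\Lambda_K=\log K/\log\log K .$$

**Theorem 3 (Exact Loss at the RBF Kernel).** *Suppose Assumptions 1 and 4 hold. Fix a regular $\vartheta$ with RBF kernels, and fix $\eta>0$.*

*(a) There are $c,c'>0$ such that, for all large $K$ and all $n\ge2$,*
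$$\frac c{\sqrt K}\left\{1+\frac{e^{(\kappa-\eta)\Lambda_K}}n\right\}\le\mathcal L(\vartheta)\le\frac{c'}{\sqrt K}\left\{1+\frac{e^{(\kappa+\eta)\Lambda_K}}n\right\}.$$
*An upper bound of this form is attained by $\widehat I$ with a suitable chain and any fixed RBF working kernel whose length scale is at most $\min(\theta_0,\theta_1)$.*

*(b) For all large $K$ there is $\vartheta_K\in\Theta$, differing from $\vartheta$ only in the kernel of the treated arm, such that, uniformly in $n$:*

1. *this kernel is stationary and entire, and the ratio of its spectral density to that of $C_1$ tends to one uniformly;*
2. *the total variation distance between the laws of the data under $\vartheta_K$ and $\vartheta$ tends to zero;*
3. *$|p_0(\vartheta_K)-p_0(\vartheta)|\ge n^{-1}K^{-1/2}e^{(\kappa-\eta)\Lambda_K}$.*

The proof is in Appendix C. It uses the classical growth of Chebyshev polynomials outside an interval, which also governs the extrapolation of functions known to be analytic (Demanet and Townsend, 2019). Here the coverage of the interval does not rely on analyticity.

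Part (b) limits any extension of Theorem 1 of Hsiao and Parast (2026). Fix $n$ and consider an interval whose endpoints are $p_0+O_P(K^{-1/2})$ under $\vartheta$. By items 2 and 3 with $\eta<\kappa$, its coverage under $\vartheta_K$ tends to zero, and no goodness-of-fit test can detect the departure. Moreover, knowing that the kernel is stationary, entire and nearly RBF does not reduce the constant $\kappa$.

## 4 Examples

We illustrate (5) with three other functional classes. In each setting, Assumptions 1–3 hold, $\vartheta$ is regular, and both arms have a kernel of the stated kind. Constants may now depend on the kernel.

*Setting 1: Polynomial and Fourier classes.* Let $C$ be a finite sum $\sum_i\phi_i^{\otimes2}$ with real analytic $\phi_i$, as in two of the classes of Hsiao et al. (2025). Restriction to $O_j$ is injective on the span of the $\phi_i$. Hence (2) has feasible functions that are orthogonal to every $\phi_i$ and do not depend on $\varepsilon$. It follows that $\omega\le c\varepsilon$ and $\mathcal L\asymp K^{-1/2}$, so nothing is lost in rate.

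*Setting 2: Intermediate rates.* Let $B=2$ and $\beta>1$. Let $\phi_i(s)=\cos\{2\pi i(s-a_2)/|O_1|\}$ on $O_1$ and $\phi_i=1$ elsewhere, and let $C=\sigma^2\sum_{i\ge1}i^{-\beta}\phi_i^{\otimes2}$. Minimizing (2) one Fourier coefficient at a time gives
$$\lambda_1^2\asymp\rho_1^2\asymp\varepsilon+\sum_i\min(i^{-\beta},\varepsilon)\asymp\varepsilon^{1-1/\beta}.$$
Thus $\mathcal L\asymp K^{-1/2}+(n\sqrt K)^{-(1-1/\beta)}$. For fixed $n$, every polynomial rate slower than $K^{-1/2}$ occurs.

*Setting 3: Matérn kernels.* The reproducing kernel Hilbert space is a Sobolev space, so it contains a nonzero smooth bump $\phi\ge0$ supported in $L_1$. Every feasible $\ell$ satisfies $0<\langle q,\phi\rangle=\langle\ell,\phi\rangle\le c\,C[\ell]^{1/2}$. Hence $\lambda_1$, and similarly $\rho_1$, stays away from zero. No honest interval shrinks, however large $K$ and $n$ are. This agrees with the non-uniqueness criterion of Waghmare and Panaretos (2022).

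## 5 Discussion

We have measured how much the kernel assumption contributes to inference on surrogate resilience when the completed studies are narrow. For fixed $n$, removing it costs only a constant factor at a polynomial or Fourier kernel, and an unbounded but subpolynomial factor at an RBF kernel. At a Matérn kernel, honest intervals do not shrink at all. The interval $\widehat I$ uses a kernel only as a working model, so a poor choice affects its length and leaves its coverage intact.

These results have limitations. We retain Gaussian curves and independent arms. The surrogate range is bounded and the windows have hard edges, so the normal surrogate distributions in the simulations of Hsiao and Parast (2026) are not covered. The lower bounds remain true if $\pi_{kg}$ and $q_g$ are unknown, but the upper bounds use these densities. Theorem 1 lets the noise variance depend on the surrogate under the alternatives, whereas Theorem 3(b) leaves it unchanged.

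We also do not claim that one working kernel is optimal at every $\vartheta$. Finally, the constant $z$ is conservative and we have not studied $\widehat I$ numerically. Practical use would require sharper calibration.

## Appendix A

*Proof of Theorem 1.* The value of $c$ may change from line to line. Let $\gamma\in(0,1/8]$ be a sufficiently small constant.

*Step 1: Reduction to testing.* Suppose $\vartheta_\pm\in\Theta$ have the same means as $\vartheta$, and that their variances satisfy $V_\pm\ge V/2$. Suppose also that $\mathrm{KL}(P_\vartheta,P_{\vartheta_\pm})\le(1-2\alpha)^2/8$.

By Pinsker's inequality, an honest interval contains both $p_0(\vartheta_+)$ and $p_0(\vartheta_-)$ with $P_\vartheta$-probability at least $(1-2\alpha)/2$. Since $c_0\le|\delta|\le2\sqrt M$, the derivative of $y\mapsto\Phi(-\delta/\sqrt y)$ is bounded away from zero on $[c_0/2,2M]$. Therefore
$$\mathcal L(\vartheta)\ge c|V_+-V_-|.\tag{A.1}$$

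Given the surrogates, the outcomes in one arm of one study are normal. For normal laws with a common mean and covariance matrices $\Sigma$ and $\Sigma'=\Sigma+G$, the two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}(\Sigma^{-1}G\Sigma'^{-1}G).\tag{A.2}$$
If the noise variances are at least $c_0$ and $c_0/2$ respectively, (A.2) is at most $\|G\|_F^2/c_0^2$.

We also use the following consequence of the Cauchy–Schwarz inequality. For any $h\in L^2(\mathcal S)$, with $Ch(s)=\int C(s,t)h(t)\,dt$,
$$(Ch)^{\otimes2}\preceq C[h]\,C.\tag{A.3}$$

*Step 2: The term $K^{-1/2}$.* Choose an arm with $C[q]\ge V/2$ and let $f=Cq/C[q]^{1/2}$. Let $\vartheta_-=\vartheta$, and let $\vartheta_+$ have kernel $C+\gamma K^{-1/2}f^{\otimes2}$ in this arm.

By (A.3), $f^{\otimes2}\preceq C$. Hence $\vartheta_+\in\Theta$, and the vector $\mathbf f=(f(S_i))_i$ satisfies $\mathbf f^\top\Sigma'^{-1}\mathbf f\le\mathbf f^\top\Sigma^{-1}\mathbf f\le1$. By (A.2), the total divergence is at most $\gamma^2/2$. Since $V_+-V=\gamma K^{-1/2}C[q]$, (A.1) gives $\mathcal L\ge cK^{-1/2}$. This step does not use Assumption 2.

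*Step 3: A small perturbation.* Fix an arm and indices $j\le l$. Let $\ell$ attain $\lambda=\lambda_j$ and let $r$ attain $\rho=\rho_l$ in (2). Define
$$f=\frac{C\ell}\lambda,\quad w=\frac{\varepsilon\ell}\lambda,\quad u=f+w,\qquad f'=\frac{Cr}\rho,\quad w'=\frac{\varepsilon r}\rho,\quad u'=f'+w'.$$
The first-order conditions in (2) give $u=0$ on $O_j$ and $u'=0$ on $O_l$. We choose versions of $\ell$ and $r$ for which these identities and the constraints in (2) hold everywhere.

We can thus write $u=u_L+u_R$, with parts supported in $L_j$ and $R_j$. Likewise $u'=u'_L+u'_R$, with parts supported in $L_l$ and $R_l$. The constraints in (2) give
$$\langle q,u_L\rangle=\langle\ell,u\rangle=\lambda,\qquad\langle q,u'_R\rangle=\langle r,u'\rangle=\rho.\tag{A.4}$$

Since $\lambda^2=C[\ell]+\varepsilon\|\ell\|^2$, we have $f^{\otimes2}\preceq C$ and $\|w\|^2\le\varepsilon$. The function $w$ is also bounded by a constant:

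- on $O_j$, $|w|=|f|\le\sqrt M$;
- on $L_j$, $|w|\le\sqrt\varepsilon\,q/\|q1_{L_j}\|$;
- on $R_j$, $w=0$.

The corresponding statements hold for $f'$ and $w'$. Set $D=2\gamma(w^{\otimes2}+w'^{\otimes2})$. Then $D(s,s)\le c\gamma$ and $\|D\|_{L^2(\mathcal S^2)}\le4\gamma\varepsilon$.

*Step 4: Two completions.* We have $u^{\otimes2}\preceq2f^{\otimes2}+2w^{\otimes2}$, and likewise for $u'$. Therefore
$$C^\circ:=C+D-\gamma(u^{\otimes2}+u'^{\otimes2})\succeq(1-4\gamma)C\succeq C/2.$$
Define the kernels
$$C^\pm=C^\circ+\gamma\{u_R^{\otimes2}+u_L'^{\otimes2}+(u_L\pm u_R')^{\otimes2}\}\succeq C/2 .$$
Expanding the squares gives
$$C^\pm=C+D+2\gamma\{\pm u_L\odot u'_R-u_L\odot u_R-u'_L\odot u'_R\}.$$
A window $J_i$ meets $L_j$ only if $i\le j$, and meets $R_l$ only if $i>l$. The same holds with $j$ and $l$ interchanged. All three products therefore vanish on every $J_i\times J_i$, and there $C^\pm=C+D$. By (A.4),
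$$C^+[q]-C^-[q]=4\gamma\lambda\rho .$$

Let $\vartheta_\pm$ have kernel $C^\pm$ and noise variance $v(s)^2-D(s,s)$ in the chosen arm. For small $\gamma$, both points lie in $\Theta$ and the noise variance is at least $c_0/2$.

By Assumption 2, the matrix $G$ has zero diagonal and off-diagonal entries $D(S_i,S_{i'})$. The total divergence is thus at most
$$Kn^2M^2(4\gamma\varepsilon)^2/c_0^2=16M^2\gamma^2/c_0^2 .$$
For small $\gamma$, (A.1) gives $\mathcal L\ge c\lambda\rho$. Maximizing over the arm and over $j\le l$, and combining with Step 2, proves the theorem. $\square$

## Appendix B

*Proof of Theorem 2.*

*Step 1: Construction of (3).* We first note that
$$W=\sum_{j=1}^B(q-\ell_{j-1}-r_j)^{\otimes2}-\sum_{j=1}^{B-1}(q-\ell_j-r_j)^{\otimes2}.\tag{B.1}$$
Indeed, on expanding the right side, all terms cancel except $q^{\otimes2}-2\sum_{j<B}\xi_j\odot r_j$, and $r_j=\sum_{l\ge j}\zeta_l$. By the constraints in (2), the $j$th function in each sum belongs to $\mathcal H_j$.

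The individual terms in (B.1) may be large, so we regroup them. Let $P_j$ be the orthogonal projection onto $L^2(O_j)$ for the norm $\|\cdot\|_{1/n}$, and let
$$\Pi_jf=f1_{\mathcal S\setminus L_j}+P_j(f1_{L_j}).$$
The map $\Pi_j$ is the identity on $\mathcal H_i$ for $i>j$. It agrees with $P_j$ on functions supported in $[0,b_j]$.

Put $A_0=\mathrm{Id}$, $A_j=\Pi_j\cdots\Pi_1$ for $1\le j<B$, and $A_B=0$. By induction, every $f\in\mathcal H_i$ satisfies
$$A_jf=f\ \ (j<i),\qquad A_jf\in L^2(O_j)\ \ (i\le j<B),\qquad\|A_jf\|_{1/n}\le\|f\|_{1/n}.\tag{B.2}$$

Define $W_j=(A_{j-1}\otimes A_{j-1})W-(A_j\otimes A_j)W$, so that $W=\sum_{j=1}^BW_j$. For $f\in\mathcal H_i$, the difference $(A_{j-1}f)^{\otimes2}-(A_jf)^{\otimes2}$ is zero when $j<i$. When $j\ge i$, both functions lie in $\mathcal H_j$. By (B.1), $W_j$ is therefore a symmetric tensor on $\mathcal H_j$ of rank at most $4B$.

Splitting $q$ over the partition $\{Q_i\}$ and using (B.2) gives $\|A_jq\|_{1/n}\le c$. From the definition of $W$ and (B.2), the nuclear norm of $W_j$ with respect to $\|\cdot\|_{1/n}$ is at most
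$$c+4\sum_{i\le l}\|\xi_i\|_{1/n}\|\zeta_l\|_{1/n}.$$
Diagonalizing each $W_j$ in this inner product gives (3).

*Step 2: Sampling error.* Let $\vartheta\in\Theta$ and $f\in\mathcal H_j$, and condition on the curves of one pair of studies. The $X_i$ are then independent and identically distributed. Their conditional mean is $Z=\langle f,F_k-F_{k'}\rangle/\sqrt2$, and their conditional variance $\varsigma^2$ satisfies
$$\varsigma^2\le\frac1{2c_0}\int f^2(F_k^2+F_{k'}^2+2v^2).$$
The conditional mean of $U$ is $Z^2$, and its conditional variance is $4Z^2\varsigma^2/n+2\varsigma^4/\{n(n-1)\}$.

Now $Z\sim N(0,C[f])$, and Minkowski's inequality gives $E\varsigma^4\le c\|f\|^4$. Hence $EU=C[f]$ and $EU^2\le c(C[f]+\|f\|^2/n)^2$.

There are at least $c_0K/3$ independent pairs. Also, $\widehat\delta$ is unbiased and is a signed sum of $2B$ averages, each over at least $c_0K$ independent studies with bounded second moments. For a constant $c_1$ that is uniform over $\Theta$, we obtain
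$$\operatorname{sd}(\widehat C[f])\le c_1\big(K^{-1/2}C[f]+\varepsilon\|f\|^2\big),\qquad\operatorname{sd}(\widehat\delta)\le c_1K^{-1/2}.\tag{B.3}$$

*Step 3: Coverage.* Take $z=4Bc_1/\sqrt\alpha$. If $K<4z^2$, both claims about $\widehat I$ are immediate, so assume $K\ge4z^2$.

The procedure uses at most $2(4B^2+2B)+1\le16B^2$ estimates. By Chebyshev's inequality, with probability at least $1-\alpha$ we have $|\widehat\delta-\delta|\le zK^{-1/2}$ and
$$|\widehat C[f]-C[f]|\le z\big(K^{-1/2}C[f]+\varepsilon\|f\|^2\big)$$
for every $f$ among the $f_\mu$, $\xi_j$ and $\zeta_l$ of both arms.

Since $zK^{-1/2}\le1/2$, this event implies $C[f]\le\overline C[f]$ for each such $f$. Inequality (4) then gives $|\widehat V_g-C_g[q_g]|\le H_g$, so $p_0\in\widehat I$.

*Step 4: Expected length.* By (B.3) and the hypothesis involving $\tau$, both $C[f]$ and $E\overline C[f]$ are at most $c\tau\|f\|_\varepsilon^2$. We also have
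$$\varepsilon\|f\|^2\le K^{-1/2}\|f\|_{1/n}^2\le\|f\|_\varepsilon^2\le\|f\|_{1/n}^2 .$$
Combining these facts with (3), (4), (B.3) and the Cauchy–Schwarz inequality gives
$$\begin{aligned}EH_g+E\big|\widehat V_g-C_g[q_g]\big|&\le c\tau\Big(K^{-1/2}\sum_\mu\|f_\mu\|_{1/n}^2+\sum_{j\le l}\|\xi_j\|_\varepsilon\|\zeta_l\|_\varepsilon\Big)\\&\le c\tau\Big(K^{-1/2}+\sum_{j\le l}\|\xi_j\|_\varepsilon\|\zeta_l\|_\varepsilon\Big).\end{aligned}$$
Compute (2) for the working kernel, and set $\lambda_0=\rho_B=0$. For $j\le l$,
$$\|\xi_j\|_\varepsilon\|\zeta_l\|_\varepsilon\le(\lambda_{j-1}+\lambda_j)(\rho_l+\rho_{l+1})\le4\,\omega(\widetilde C_0,\widetilde C_1).$$

Finally, let $\mathcal E=|\widehat\delta-\delta|+zK^{-1/2}+|\widehat V_0+\widehat V_1-V|+H_0+H_1$. The gradient of $\Phi(-x/\sqrt y)$ is bounded on $y\ge c_0/2$, so $|\widehat I|\le c\mathcal E$ when $\mathcal E\le c_0/2$. Otherwise $|\widehat I|\le1\le2\mathcal E/c_0$. Taking expectations proves the length bound. Choosing $\widetilde C_g=C_g$ and applying Theorem 1 gives (5). $\square$

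## Appendix C

*Proof of Theorem 3.* Constants may now depend on $\vartheta$, $\eta$, the design and the working kernel, but not on $K$ or $n$.

*Step 1: The upper bound.* Choose $d_1<d$ and $\eta_1>0$ with $(1+\eta_1)\operatorname{arccosh}(T/d_1)<\kappa+\eta$. Choose $B\ge2$ so large that $h=(T-d_1)/B$ satisfies $d_1+h<d$. For large $K$, the chain $J_j=[(j-1)h,\,jh+d_1]$ satisfies Assumption 3, after decreasing $c_0$ if necessary. Each overlap $O_j$ has length $d_1$. Let $o_j$ be its midpoint.

Put $\nu=\lceil(1+\eta_1)\Lambda_K/2\rceil$. For $|x|\ge1$, the Legendre polynomial of degree $i$ is at most $\exp(i\operatorname{arccosh}|x|)$ in absolute value. Expanding in Legendre polynomials on $O_j$ therefore shows that every polynomial $P$ of degree less than $\nu$ satisfies
$$\sup_{L_j}|P|\le\nu d_1^{-1/2}\exp\{\nu\operatorname{arccosh}(2o_j/d_1)\}\,\|P1_{O_j}\| .$$
By the Riesz representation theorem, there is $\psi\in L^2(O_j)$ with $\langle\psi,P\rangle=\int_{L_j}qP$ for all such $P$. Its norm is at most the factor multiplying $\|P1_{O_j}\|$ above. The function $\ell=q1_{L_j}-\psi$ is feasible in (2) and annihilates these polynomials, and
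$$\|\ell\|\le c\nu\exp\{\nu\operatorname{arccosh}(2o_j/d_1)\}.$$

Let $\widehat\ell$ be the Fourier transform of $\ell$. Taylor's theorem gives $|\widehat\ell(t)|\le\sqrt T\|\ell\|\,|Tt|^\nu/\nu!$. Let the working kernel have parameters $\tilde\sigma,\tilde\theta$, and let $Z\sim N(0,1)$. Since $EZ^{2\nu}\le2^\nu\nu!$,
$$\widetilde C[\ell]=\tilde\sigma^2E|\widehat\ell(Z/\tilde\theta)|^2\le(c/\nu)^\nu\|\ell\|^2 .$$

The same argument bounds $\rho_l$, with $T-o_l$ in place of $o_j$. For $j\le l$ we have $o_j+(T-o_l)\le T$. Because $\operatorname{arccosh}$ is increasing and concave,
$$\omega(\widetilde C_0,\widetilde C_1)\le c\nu^2\{\varepsilon+(c/\nu)^\nu\}\exp\{2\nu\operatorname{arccosh}(T/d_1)\}.$$
Here $(c/\nu)^\nu=K^{-(1+\eta_1)/2+o(1)}$. For large $K$, the factors outside the first braces have product at most $e^{(\kappa+\eta)\Lambda_K}=K^{o(1)}$. Hence
$$\omega(\widetilde C_0,\widetilde C_1)\le K^{-1/2}+\varepsilon e^{(\kappa+\eta)\Lambda_K}.$$

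If $\tilde\theta\le\theta_g$, comparing spectral densities gives $C_g\preceq\{\sigma_g^2\theta_g/(\tilde\sigma^2\tilde\theta)\}\widetilde C$. Theorem 2 now yields the upper bound in (a).

*Step 2: A stationary alternative.* Write $\theta=\theta_1$, and now put $\nu=\lfloor\Lambda_K/2\rfloor$ and $\varepsilon_1=\varepsilon/\log K$. With $\mathsf T_{2\nu}$ the Chebyshev polynomial of degree $2\nu$, define
$$D(x)=\varepsilon_1\mathsf T_{2\nu}(x/d)\exp\{-x^2/(4\theta^2)\}.$$
Let $\vartheta_K$ have kernel $C_1(s,t)+D(s-t)$ in the treated arm.

The function $D$ is even, entire and real on the real line, so $\widehat D(t)=\int D(x)e^{-\mathrm itx}dx$ is real. Shift the contour to $x-2\mathrm i\theta^2t$, and use $|\mathsf T_{2\nu}(y)|\le(1+2|y|)^{2\nu}$ for complex $y$. This gives
$$|\widehat D(t)|\le\varepsilon_1e^{-\theta^2t^2}\int\Big(1+\frac{2|x|+4\theta^2|t|}d\Big)^{2\nu}e^{-x^2/(4\theta^2)}dx\le\varepsilon_1(c\nu)^\nu e^{-\theta^2t^2/2}.$$
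The last step uses $y^{2\nu}\le(\nu/b)^\nu e^{by^2}$ for real $y$ and $b>0$.

For large $K$ we have $(c\nu)^\nu\le(\log K)^\nu\le\sqrt K$. The Fourier transform of the RBF covariance is $\sqrt{2\pi}\,\sigma_1^2\theta e^{-\theta^2t^2/2}$. The ratio of the two spectral densities is therefore $1+O(1/\log K)$, uniformly in $t$. This proves item 1. It also shows that the new function is a kernel, that $\vartheta_K\in\Theta$, and that $V(\vartheta_K)\ge V/2$ for large $K$.

*Step 3: Indistinguishability and separation.* Two patients in the same arm of a study satisfy $|S_i-S_{i'}|\le d$, and $|D|\le\varepsilon_1$ on $[-d,d]$. By (A.2), the total divergence is at most
$$Kn^2\varepsilon_1^2/c_0^2=(c_0\log K)^{-2}.$$
Pinsker's inequality gives item 2.

Choose $T_1\in(d,T)$ with $\operatorname{arccosh}(T_1/d)>\kappa-\eta$. We have $\mathsf T_{2\nu}\ge-1$ on the real line. For $|x|\ge T_1$, we have $\mathsf T_{2\nu}(x/d)\ge\frac12\exp\{2\nu\operatorname{arccosh}(T_1/d)\}$. Since $q_1$ is positive, the set $\{|s-t|\ge T_1\}$ has positive mass under $q_1^{\otimes2}$. Consequently,
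$$V(\vartheta_K)-V\ge\varepsilon_1\big[c\exp\{2\nu\operatorname{arccosh}(T_1/d)\}-1\big].$$
Since $\log\log K=o(\Lambda_K)$, the derivative bound used for (A.1) gives item 3.

Applying (A.1) to $\vartheta$ and $\vartheta_K$ gives $\mathcal L\ge c\varepsilon e^{(\kappa-\eta)\Lambda_K}$. Step 2 of Appendix A gives $\mathcal L\ge cK^{-1/2}$. Together these prove the lower bound in (a). $\square$
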